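# Minimax MSE Estimation With a Learned Noise Covariance: The Training Size for Every Linear Structure, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A norm-bounded deterministic vector is to be estimated from $n$ linear measurements in circular complex Gaussian noise. The noise covariance is an unknown positive definite member of a known linear space, and $N$ independent noise-only training vectors are available. For every such space, the training size needed to match the known-covariance linear minimax mean-squared error (MSE) is determined, up to a factor of order $\log^3 n$, by an index $\rho$ that counts dimensions on the boundary of the covariance cone. If $N<\rho$, then no estimator can guarantee, with probability $0.9$ and for all model matrices and norm bounds, any finite multiple of that MSE. If $N$ exceeds a constant times $(1+\rho)\log^3 n$, then an explicit estimator is, with high probability, within a factor $1+O((1+\rho)\log^2 n/N)$ of it. This bound does not depend on the condition number of the covariance.**

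***Index Terms*—Covariance uncertainty, linear covariance models, minimax estimation, sample complexity.**

## I. INTRODUCTION

When the noise covariance $C_w$ in the model $y=Hx+w$ is known, the linear estimator with the smallest worst-case MSE over $\|x\|\le U$ is a scaled weighted least-squares estimator [2]. Eldar [1] allowed the generalized eigenvalues of $C_w$ to range over a convex set, with the diagonalizing matrix known, and proposed obtaining this matrix from training data. In her experiment, with 250 training vectors of length 200, ordinary least squares was the better method at high signal-to-noise ratio because the covariance was estimated poorly. This leaves a basic question open. Given what is known about the form of $C_w$, how much training is needed to perform almost as if $C_w$ were known?

With no structural information, the classical answer is the rule of Reed, Mallett, and Brennan [3]: about $2n$ training vectors keep the loss near 3 dB. Structural information often takes the form of linear constraints, such as known eigenvectors, zero patterns, stationarity, or variance components. For general linear constraints, Anderson's iteration [4] and covariance matching [5] are efficient as $N\to\infty$. The finite-sample likelihood analysis in [6] requires $N$ to be proportional to $n$.

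Smaller sample sizes have been established for particular models, including group-invariant covariances [7], Toeplitz covariances [8], and Kronecker products, which form a nonlinear model [9]. Finite-training limits for beamforming are studied in [10]. The bounds in [7] and [8] concern additive errors. Weighted least squares depends on the directions in which the noise is weakest, so converting an additive bound into an MSE guarantee costs a power of the condition number. Relative error is raised as an open problem in [8].

In this paper, we treat all linear structures at once and make no assumption on conditioning. Consider a typical singular covariance of the given structure. Its null space has some dimension $r$ and can move in some number $q$ of real directions. Each training vector supplies $2r$ real equations for locating it, which suggests that $q/(2r)$ vectors are necessary. We prove that they are. Our main result is that the largest such ratio, plus one, is also sufficient up to a logarithmic factor, uniformly over the positive definite covariances of the structure. To the best of our knowledge, no such characterization was available for general linear structures. The closest dimension count known to us is the threshold for boundedness of the likelihood in path diagrams [11], which does not give an error bound.

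Sufficiency rests on two arguments. The first is a Gaussian matrix inequality in which the usual variance parameter is replaced by the dimension count. Its proof uses Gaussian integration by parts, as in [12], and the convexity theory of hyperbolic polynomials [13]. The second concerns the estimator, which runs Anderson's iteration while decreasing a diagonal load. Scale-by-scale preconditioning is familiar from [14] and [15], but fresh data at each scale would make $N$ grow with the condition number. We show that a fixed set of batches can be reused at all scales. The comparison with auxiliary runs that omit some of the data is in the spirit of leave-one-out analysis [16].

Section II formulates the problem and states the results, which are proved in Section III. Section IV evaluates the index for several structures. Section V works through a space-time example.

## II. TRAINING SIZE AND ESTIMATOR

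We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Hermitian matrices form a real Euclidean space with inner product $\mathrm{Tr}(XY)$. For a random variable $\xi$, let $[\xi]_p=(E|\xi|^p)^{1/p}$. Throughout, $n\ge2$ and $\ell=\log(2n)$. The letter $K$ denotes an absolute constant that may change between occurrences.

Let

$$y=Hx+w,\qquad \|x\|\le U, \tag{1}$$

where $H$ is a known $n\times m$ matrix of rank $m$ and $w\sim\mathcal{CN}(0,C_w)$. We also observe $N$ independent copies of $w$, which are independent of $y$. The covariance belongs to

$$\mathcal Q=\{C\in\mathcal L: C\succ0\},$$

where $\mathcal L$ is a known real linear space of Hermitian matrices and $\mathcal Q$ is nonempty. Whitening by a fixed member of $\mathcal Q$, we may assume that $I\in\mathcal L$.

With $\gamma(C)=\mathrm{Tr}((H^*C^{-1}H)^{-1})$, the linear minimax estimator for a known covariance $C$ and its worst-case MSE are [1], [2]

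$$\hat x_{\rm MX}(C)=\frac{U^2}{U^2+\gamma(C)}(H^*C^{-1}H)^{-1}H^*C^{-1}y,\qquad \mathcal E(C)=\frac{U^2\gamma(C)}{U^2+\gamma(C)}. \tag{2}$$

We call a factor $\Lambda$ *attainable* if for every $H$ and $U$ there is an estimator $\hat x$ such that, for every $C_w\in\mathcal Q$,

$$\sup_{\|x\|\le U}E\{\|\hat x-x\|^2\mid\text{training data}\}\le\Lambda\,\mathcal E(C_w) \tag{3}$$

with probability at least $0.9$. The estimator may be any measurable function of $y$ and the training data.

To define the index, let $B$ be a boundary point of $\mathcal Q$ in $\mathcal L$. Let the columns of the $n\times r$ matrix $Q$ be an orthonormal basis of its null space, and put

$$q=\dim_{\mathbb R}\{XQ:X\in\mathcal L\}-1.$$

Equivalently, $q+1$ is the codimension of the smallest face of the closed cone that contains $B$. The index is

$$\rho=\operatorname*{ess\,sup}_{B}\ \frac{q}{2r}, \tag{4}$$

where sets of zero surface measure on the boundary are ignored. It is unchanged by invertible congruences of $\mathcal L$. The boundary is a Lipschitz graph in the direction $I$, so we may equally take $B=\lambda_{\max}(X)I-X$ and ignore Lebesgue null sets of $X\in\mathcal L$.

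Our estimator is built from the weighted fit of [4],

$$\Pi_W(S)=\arg\min_{X\in\mathcal L}\|W^{-1/2}(S-X)W^{-1/2}\|_F. \tag{5}$$

Set $M=(2n)^{K_0}$, where $K_0$ is a sufficiently large absolute constant. Let $R=\lceil6\log_2M\rceil$, $k=\lfloor N/(4R)\rfloor$, and $t_j=0.9^j$ for $j\in\mathbb Z$. Form $2R$ disjoint batches of $k$ training vectors, with sample covariances $S_1,\dots,S_{2R}$. Divide them into an even group and an odd group of $R$ batches each. Let $S_0$ be the sample covariance of the remaining vectors. The estimator proceeds as follows:

1) Take the largest $j$ with $t_j\ge M^7\,\mathrm{Tr}(S_1)$, and set $W=t_jI$.
2) Increase $j$ by one. For each $S_i$ in the group with the parity of $j$, in a fixed order, replace $W$ by $\Pi_W(S_i)+t_jI$.
3) If $W\succeq10t_jI$, output $\hat C_w=\Pi_W(S_0)$. Otherwise return to step 2.

If positive definiteness is lost or the loop does not end, we define $\hat C_w=I$.

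*Theorem 1:* There are absolute constants $K_1,K_2$ such that the following holds for every structure $\mathcal L$ in the model above.

(a) If $N<\rho$, then no finite factor is attainable. For all $N\ge1$, every attainable factor satisfies $\Lambda\ge1+\rho/(210N)$.

(b) Let $N\ge K_1(1+\rho)\ell^3$ and $\epsilon^2=K_2(1+\rho)\ell^2/N$. For every $C_w\in\mathcal Q$, with probability at least $1-(2n)^{-4}$,

$$(1-\epsilon)C_w\preceq\hat C_w\preceq(1+\epsilon)C_w, \tag{6}$$

and $\hat x_{\rm MX}(\hat C_w)$ satisfies (3) with $\Lambda=1+5\epsilon^2$, simultaneously for all $H$ and $U$. On the same event, the procedure solves at most $K\ell\log(2n\kappa)$ least-squares problems (5), where $\kappa$ is the condition number of $C_w$.

Conditioning therefore enters the bound on running time but not the bound on training size. The theorem also shows that if any finite factor is attainable with $N\ge1$ vectors, then a factor such as $1.01$ is attainable with $KN\ell^3$ vectors.

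The index describes the hardest covariances in $\mathcal Q$. The same estimator adapts to easier ones. For $C\in\mathcal Q$, let $\{V_j\}$ be an orthonormal basis of $\mathcal V(C)=C^{-1/2}\mathcal LC^{-1/2}$, and define

$$d(C)=\Big\|\sum_jV_j^2\Big\|.$$

This does not depend on the basis. Completing the basis to one for all Hermitian matrices shows that $d(C)\le n$.

*Theorem 2:*

(a) For a given $C_w$, Theorem 1(b) remains valid with $\rho$ replaced by $\sup_{t\ge0}d(C_w+tI)$. This quantity is at most $\kappa^2d(I)$.

(b) Let $C\in\mathcal Q$ and $N\ge d(C)\ell$. Suppose that some covariance estimator satisfies (6) with probability at least $0.9$ for every $C_w\in\mathcal L$ with $C/2\preceq C_w\preceq2C$. Then $\epsilon^2\ge d(C)/(KN)$.

These guarantees hold in probability over the training data. We do not bound the MSE averaged over the exceptional event, and we do not claim that the powers of $\ell$ are optimal.

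## III. PROOF OF THE THEOREMS

We first show that $\rho$ controls Gaussian fluctuations at every point of $\mathcal Q$. We then analyze one fit, the reuse of the batches, and the resulting MSE. The last subsection proves Theorem 1(a). Theorem 2(b) is proved in the Appendix.

Three published facts are used.

- **F1** [13]. Let $h$ be a real homogeneous polynomial with $h(e)\ne0$, such that $t\mapsto h(te-X)$ has only real roots for every real $X$. For each $i$, the sum of the $i$ largest roots, counted with multiplicity, is convex in $X$.
- **F2** [17]. Let $Z=\sum_jg_jA_j$, with fixed $n_1\times n_2$ matrices $A_j$ and independent standard Gaussian or Rademacher variables $g_j$. Then $\Pr(\|Z\|>s)\le(n_1+n_2)e^{-s^2/(2v)}$, where $v=\max(\|EZZ^*\|,\|EZ^*Z\|)$.
- **F3** [18]. A polynomial $f$ of degree at most four in Gaussian variables satisfies $[f]_{20}\le K[f]_1$.

### A. From the Boundary to the Interior

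Let $\Gamma=\sum_jg_jV_j$ be a standard Gaussian element of $\mathcal V(C)$. We need a bound of the form

$$\Pr(\|\Gamma\|>s)\le2n\,e^{-s^2/(2\sigma)}\quad\text{for all }s>0, \tag{7}$$

with $\sigma\ge1$. Integrating (7) gives

$$[\|\Gamma\|]_p\le K\sqrt{\sigma p}\quad(p\ge\ell),\qquad d(C)=\|E\Gamma^2\|\le K\sigma\ell. \tag{8}$$

By F2, (7) holds with $\sigma=1+d(C)$. The next proposition gives a value that is independent of $C$.

*Proposition 1:* For every $C\in\mathcal Q$, (7) holds with $\sigma=2\rho+1$.

*Proof:* The space $\mathcal V=\mathcal V(C)$ contains $I$ and has index $\rho$. Factor the determinant on $\mathcal V$ as

$$\det X=\prod_jh_j(X)^{r_j},$$

with distinct irreducible real homogeneous polynomials $h_j$ normalized by $h_j(I)=1$. A linear change of variables shows that the polynomials $h_j(tI-X)$ are distinct and irreducible in $(t,X)$. They are monic in $t$, so the discriminant of their product with respect to $t$ is a nonzero polynomial in $X$.

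Call $X$ *regular* if this discriminant does not vanish. Regular points form an open set of full measure. Near a regular point, each root of $h_j(tI-X)$ is analytic in $X$ and is an eigenvalue of multiplicity exactly $r_j$.

Call $h_j$ *active* if $\lambda_{\max}(X)$ is one of its roots at some regular $X$, and hence on an open set. We claim that every root $\mu$ of an active factor satisfies

$$\operatorname{rank}\nabla^2\mu\le2\rho r_j\quad\text{at every regular point.} \tag{9}$$

First consider the open set on which $\mu=\lambda_{\max}$. Put $B=\mu I-X$, with null basis $Q$ and pseudoinverse $B^\dagger$. Second-order eigenvalue perturbation gives

$$\nabla^2\mu[Y,Y]=\frac2{r_j}\mathrm{Tr}(Q^*YB^\dagger YQ).$$

This nonnegative form depends only on $YQ$ and vanishes at $Y=I$. Its rank is therefore at most $q$, so (9) holds almost everywhere on this open set.

Now let $g(t,X)=h_j(tI-X)$. Implicit differentiation shows that, for any simple root $\mu$ of $g$, the matrix $(\partial_tg)^3\nabla^2\mu$ is one fixed polynomial matrix evaluated at $(\mu,X)$. Let $f(t,X)$ be a minor of that matrix of order greater than $2\rho r_j$. We have shown that $f$ and $g$ have a common root in $t$ for a set of $X$ of positive measure. If $g$ did not divide $f$, irreducibility would give polynomials $a,b$ for which $af+bg$ is a nonzero polynomial in $X$ alone. Such a polynomial cannot vanish on a set of positive measure. Thus $g$ divides $f$, which proves (9).

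Let $h$ be the product of $h_j^{r_j}$ over the active factors. At a regular $X$, denote the distinct roots of $h(tI-X)$ by $\mu_1>\dots>\mu_s$ and their multiplicities by $m_1,\dots,m_s$. They are eigenvalues of $X$, and $\mu_1=\lambda_{\max}(X)$. Define

$$G_i=\sum_{a\le i}m_a\nabla^2\mu_a,\qquad J_i=(\mu_i-\mu_{i+1})G_i\quad(i<s).$$

By F1, $G_i\succeq0$. Also $G_s=0$, because the sum of all roots is linear in $X$. By Newton's identities, $\sum_am_a\mu_a^2$ is a quadratic form, and it is at most $\|X\|_F^2$. Summation by parts therefore gives

$$\sum_{i<s}J_i=\sum_am_a\mu_a\nabla^2\mu_a\preceq\tfrac12\nabla^2\sum_am_a\mu_a^2\preceq \mathrm{Id}.$$

Each partial sum $J_1+\dots+J_i$ thus lies between $0$ and $\mathrm{Id}$, so its trace is at most its rank. It is a linear combination of $\nabla^2\mu_1,\dots,\nabla^2\mu_i$. By (9),

$$\sum_{a\le i}\mathrm{Tr}\,J_a\le2\rho\sum_{a\le i}m_a. \tag{10}$$

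For $\beta>0$, put $F(X)=\sum_am_ae^{\beta\mu_a}$. Weyl's inequality gives $\|\nabla\mu_a\|\le1$. Hence the Laplacian of $F$ satisfies

$$\begin{aligned}\Delta F&\le\beta^2F+\beta\sum_{i<s}(e^{\beta\mu_i}-e^{\beta\mu_{i+1}})\mathrm{Tr}\,G_i\\&\le\beta^2F+\beta^2\sum_{i<s}e^{\beta\mu_i}\mathrm{Tr}\,J_i\le(2\rho+1)\beta^2F.\end{aligned}$$

The last step follows from (10), since the weights $e^{\beta\mu_i}$ are positive and decreasing.

Power sums of the roots are polynomials in $X$. Thus $F$ extends to an entire function bounded by $ne^{\beta\|X\|}$, and Gaussian integration by parts applies. Let $\phi(\beta)=EF(\Gamma)$. Since the roots are homogeneous in $X$,

$$\beta\phi'(\beta)=E\langle\Gamma,\nabla F(\Gamma)\rangle=E\Delta F(\Gamma)\le(2\rho+1)\beta^2\phi(\beta).$$

As $\phi(0)\le n$, we obtain $Ee^{\beta\lambda_{\max}(\Gamma)}\le ne^{(2\rho+1)\beta^2/2}$. Chernoff's bound and the symmetry of $\Gamma$ give (7). ∎

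### B. A Single Fit

Let $P$ be the orthogonal projector onto $\mathcal V=\mathcal V(C)$, and let $\mathcal K_WX=W^{-1}XW^{-1}$. The fit (5) commutes with congruences. Its version for $\mathcal V$ is

$$\Pi_W=\mathcal J_WP\mathcal K_W,\qquad \mathcal J_W=(P\mathcal K_WP+\mathrm{Id}-P)^{-1}. \tag{11}$$

On the ball $\mathcal B=\{W:\|W-I\|\le1/2\}$, these operators and their first two derivatives in $W$ are bounded by absolute constants. By the resolvent identity, $\Pi_W$ is also Lipschitz in the projector $P$, with an absolute constant.

Let $A$ be Hermitian with $\|A\|\le1$. Let $\tilde S=ZZ^*/k$, where the $n\times k$ matrix $Z$ has independent $\mathcal{CN}(0,1)$ entries. Define

$$\Phi(W)=I+\Pi_W\big(A(\tilde S-I)A\big). \tag{12}$$

*Lemma 1:* Suppose that (7) holds and $k\ge K\sigma\ell$, with $K$ large enough. For fixed $W\in\mathcal B$, fixed Hermitian $Y$, and $p\ge2\ell$,

$$[\|\Phi(W)-I\|]_p\le Kp\sqrt{\sigma/k}, \tag{13}$$

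$$[\|D\Phi(W)Y\|_F]_{40}\le\tfrac12\|Y\|_F. \tag{14}$$

*Proof:* Write $d=d(C)$. By Jensen's inequality, the left side of (13) does not decrease if $\tilde S-I$ is replaced by the difference of two independent copies of $\tilde S$. By rotation invariance, this difference has the law of $(ZZ'^*+Z'Z^*)/k$, where $Z'$ is an independent copy of $Z$.

Given $Z$, the resulting fit is a centered Gaussian element of $\mathcal V$. By (11), its covariance is at most $K\zeta^2k^{-2}\,\mathrm{Id}$, where

$$\zeta=\max\{\|XW^{-1}AZ\|_F:X\in\mathcal V,\ \|X\|_F=1\}.$$

Adding an independent centered Gaussian vector cannot decrease a moment of the norm. The left side of (13) is therefore at most $K[\zeta]_p[\|\Gamma\|]_p/k$.

Split $Z$ into at most $2k/\lceil d\rceil$ blocks $Z_b$, each with at most $\lceil d\rceil\le n$ columns. The Gaussian matrix with columns $\mathrm{vec}(V_jW^{-1}AZ_b)$ has both dimensions at most $n^2$. Its parameter $v$ in F2 is at most $4\lceil d\rceil$. Since $\zeta^2$ is at most the sum of the squared norms of these matrices, $[\zeta]_p^2\le Kkp$. Together with (8), this proves (13).

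For (14), differentiate the normal equation $P\mathcal K_W(\mathrm{Id}-\Pi_W)=0$ in the direction $Y$:

$$\dot\Pi_W=\mathcal J_WP\dot{\mathcal K}_W(\mathrm{Id}-\Pi_W).$$

The squared Hilbert–Schmidt norm of this operator is at most

$$K\sum_j\|\dot{\mathcal K}_WV_j\|_F^2\le K\sum_j\|YW^{-1}V_j\|_F^2\le Kd\|Y\|_F^2.$$

The matrix $A(\tilde S-I)A$ is centered, with covariance at most $\mathrm{Id}/k$. Thus $E\|D\Phi(W)Y\|_F^2\le K(d/k)\|Y\|_F^2$. Applying F3 to the squared norm and using (8) gives (14). ∎

### C. Reusing the Batches

Write $C=C_w$. Assume that (7) holds with the same $\sigma$ at every $C+tI$, $t\ge0$, and that $N\ge K\sigma\ell^3$ with $K$ large. Then $k$ is a large multiple of $\sigma\ell^2$.

Write $S_i=C^{1/2}\tilde S_iC^{1/2}$. At level $t$, multiply all matrices on both sides by $(C+tI)^{-1/2}$. In these coordinates, step 2 first maps the whitened output $W$ of the preceding level to $TWT$. It then applies $R$ maps of the form (12). Here $P$ projects onto $\mathcal V(C+tI)$, and

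$$A=C^{1/2}(C+tI)^{-1/2},\qquad T=(C+tI/0.9)^{1/2}(C+tI)^{-1/2}.$$

We call $\xi(t)=(P,A,T)$ the *configuration* of the level.

*1) A finite set of configurations suffices.* Work in an eigenbasis of $C$, with eigenvalues $c_a$, and use the standard real basis for Hermitian matrices. Let $|\xi-\xi'|$ be the sum of the absolute differences of all entries.

The matrices $A$ and $T$ are diagonal, with monotone entries of total variation at most one. If the columns of $L$ form a basis of $\mathcal L$, then

$$P=\Omega L(L^T\Omega^2L)^{-1}L^T\Omega,$$

where $\Omega^2$ is diagonal with entries $1/((c_a+t)(c_b+t))$. Multiplying $\Omega^2$ by $\prod_a(c_a+t)^2$ leaves $P$ unchanged and makes these entries polynomials of degree less than $2n$. Since $\dim\mathcal L\le n^2$, the square of each entry of $P$ is a rational function of degree at most $4n^3$.

A nonconstant entry of $P$ therefore takes each value in $[-1,1]$ at most $4n^3$ times, and its total variation is at most $8n^3$. The whole curve $\xi(t)$, $t>0$, has length at most $10n^7$, whatever the eigenvalues of $C$. Hence it contains a deterministic $M^{-8}$-net $\mathcal X$ with at most $M^9$ points.

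*2) Reference runs.* For $\xi\in\mathcal X$ and a group $g$, let $O^g_\xi$ be the output of one level with configuration $\xi$, batches from $g$, and input $I$. A *reference run* for $(\xi,g)$ is such a level whose input is either $I$ or some $O^{g'}_{\xi'}$, where $\xi'\in\mathcal X$ and $g'$ is the other group. There are at most $4M^{18}$ reference runs. In each of them, every batch is independent of the iterate to which it is applied.

Denote the iterates of a reference run by $W_0,\dots,W_R$, where $W_0$ is the input after the congruence by $T$. Let $D_i$ be the derivative of the $i$th map at $W_{i-1}$, and put $\delta=M^{-5}$. We claim that, with probability at least $1-1/M$, all reference runs satisfy

$$\|W_i-I\|\le0.1\qquad(1\le i\le R), \tag{15}$$

$$\|D_i\cdots D_{j+1}\|\le M2^{-(i-j)}\qquad(0\le j\le i\le R), \tag{16}$$

$$\|W_R-O^g_\xi\|_F\le\delta. \tag{17}$$

To prove this, abandon a run when (15) first fails, along with any run that needs its output. Quantities involving abandoned steps are set to zero. An input within $0.1$ of $I$ gives $\|W_0-I\|\le1/4$, so Lemma 1 applies conditionally at every remaining step.

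By (13) with $p=20\log M$, each inequality in (15) fails with probability at most $M^{-20}$.

Apply (14) repeatedly to each of the $n^2$ basis matrices. The Hilbert–Schmidt norm of the product in (16) then has $L^{40}$ norm at most $n2^{-(i-j)}$. Each inequality in (16) therefore fails with probability at most $(n/M)^{40}\le M^{-20}$.

Finally, integrating (14) along a segment gives

$$[\|\Phi(W)-\Phi(W')\|_F]_{40}\le\tfrac12\|W-W'\|_F$$

for fixed $W,W'\in\mathcal B$. The left side of (17) thus has $L^{40}$ norm at most $2^{-R}\sqrt n\le M^{-6}\sqrt n$. So (17) also fails with probability at most $M^{-20}$. A union bound over at most $KR^2M^{18}$ events proves the claim.

*3) The actual run follows the reference runs.* We have $E\|\tilde S_i-I\|_F^2\le n^2$. By Markov's inequality and the bounds following (11), with probability at least $1-1/M$ every batch satisfies

$$\|\Phi_{\xi'}(W')-\Phi_\xi(W)-D\Phi_\xi(W)(W'-W)\|_F\le M\big(\|W'-W\|_F^2+|\xi'-\xi|\big) \tag{18}$$

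for all configurations $\xi,\xi'$ and all $W,W'\in\mathcal B$.

Consider an actual level, and let $\xi$ be its nearest net point. Suppose that its input is within $2\delta$, in Frobenius norm, of the input of a reference run for $(\xi,g)$. Let $e_i$ be the difference of their $i$th iterates. Then $\|e_0\|_F\le3\delta$ and

$$e_i=D_i\cdots D_1e_0+\sum_{j=1}^iD_i\cdots D_{j+1}u_j,$$

where the $u_j$ are the remainders in (18). As long as the preceding errors are at most $4M\delta$, the iterates lie in $\mathcal B$ and $\|u_j\|_F\le17M^{-7}$. By (16),

$$\|e_i\|_F\le3M2^{-i}\delta+34M^{-6}\le3M2^{-i}\delta+\delta/2.$$

Induction gives this bound for all $i$, and in particular $\|e_R\|_F\le\delta$. By (17), the actual output is within $2\delta$ of $O^g_\xi$. The next level uses the other group, for which $O^g_\xi$ is a permitted reference input. The argument therefore continues through all levels with no further loss of probability.

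It remains to start and stop the procedure. With probability at least $1-4/M$,

$$\|C\|/M\le\mathrm{Tr}(S_1)\le nM\|C\|.$$

The upper bound is Markov's inequality. The lower bound follows from the gamma distribution of the sample variance along a top eigenvector. On this event, the initial whitened matrix $I-A^2$ is within $\sqrt nM^{-6}\le2\delta$ of the reference input $I$.

Consequently, in the original coordinates, the output of every level satisfies

$$0.89(C+tI)\preceq W\preceq1.11(C+tI).$$

The stopping rule holds once $t\le\lambda_{\min}(C)/11$, so at most $K\log(2n\kappa)$ levels are used. When it holds, we have $tI\preceq C/8$, and hence $0.89C\preceq W\preceq1.25C$.

The matrix $S_0$ is independent of $W$ and uses at least $N/2$ vectors. Applying (13) with $A=I$ and $p=\log M$ gives (6) with $\epsilon^2=K\sigma\ell^2/N$, except with probability $1/M$. The total failure probability is at most $7/M\le(2n)^{-4}$.

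### D. The Resulting MSE

Assume (6), with $K_1$ large enough that $\epsilon\le1/2$. Whiten by $C_w$, so that $\hat C_w=I+X$ with $\|X\|\le\epsilon$.

Let $g^*$ and $\hat g^*$ be corresponding rows of the weighted least-squares matrices for $I$ and $I+X$. Their difference $e=\hat g-g$ lies in the null space of $H^*$. Therefore $e^*g=0$ and $e^*(I+X)\hat g=0$, which give

$$\tfrac12\|e\|^2\le e^*(I+X)e=-e^*Xg\le\epsilon\|e\|\|g\|.$$

Summing over the rows, the variance of the estimated weighted least-squares rule is at most $(1+4\epsilon^2)\gamma$, where $\gamma=\gamma(C_w)$.

Let $\hat\gamma=\gamma(\hat C_w)$ and $\alpha=U^2/(U^2+\hat\gamma)$. By (6), $|\hat\gamma-\gamma|\le\epsilon\gamma$. Using $(U^2+\hat\gamma)^2\ge4U^2\hat\gamma$,

$$\alpha^2\gamma+(1-\alpha)^2U^2=\mathcal E(C_w)\left(1+\frac{U^2(\gamma-\hat\gamma)^2}{\gamma(U^2+\hat\gamma)^2}\right)\le\mathcal E(C_w)\left(1+\frac{\epsilon^2}2\right).$$

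The worst-case MSE is thus at most $(1+4\epsilon^2)(1+\epsilon^2/2)\mathcal E(C_w)\le(1+5\epsilon^2)\mathcal E(C_w)$. Taking $\sigma=2\rho+1$ proves Theorem 1(b). Taking $\sigma=1+\sup_td(C_w+tI)$ proves the first claim of Theorem 2(a).

For the second claim, the Gaussian element $C^{1/2}\Gamma C^{1/2}$ of $\mathcal L$ has covariance at most $\lambda_{\max}(C)^2\,\mathrm{Id}$. Hence, for every unit vector $u$,

$$E\|\Gamma u\|^2\le\frac{\lambda_{\max}(C)^2}{\lambda_{\min}(C)^2}\,d(I).$$

Adding $tI$ does not increase the condition number, so the claim follows.

### E. The Lower Bound

We show that a linear regression with $q$ unknown coefficients is embedded near the boundary of $\mathcal Q$.

The ratio in (4) takes finitely many values. We can therefore choose a regular $X\in\mathcal L$ for which $B=\lambda_{\max}(X)I-X$ has $q=2r\rho$. Complete its null basis to a unitary matrix $[Q\ Q_\perp]$, and put $B_1=Q_\perp^*BQ_\perp$.

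For $Y\in\mathcal L$ and small $s$, the least eigenvalue $\mu(s)$ of $B+sY$ is analytic and has multiplicity $r$. The Schur complement of $B+sY-\mu(s)I$ therefore vanishes:

$$sQ^*YQ-\mu(s)I=s^2\Theta^*\Theta+O(s^3),\qquad \Theta=B_1^{-1/2}Q_\perp^*YQ.$$

Thus both $Q^*YQ$ and $\Theta^*\Theta$ are multiples of $I_r$. Subtracting a multiple of $I$ from $Y$ makes the first one zero without changing $\Theta$. It follows that the matrices $\Theta$ form a real space of dimension $q$. We can then choose linear maps $Y(\theta)$ and $\Theta(\theta)$, $\theta\in\mathbb R^q$, with

$$Q^*Y(\theta)Q=0,\qquad\Theta(\theta)^*\Theta(\theta)=\|\theta\|^2I_r.$$

Set

$$C_{s,\theta}=B+sY(\theta)+s^2(1+\|\theta\|^2)I,\qquad H=sQ.$$

Express each observed vector $z$ in the coordinates $a=B_1^{-1/2}Q_\perp^*z$ and $b=Q^*z/s$. As $s\to0$, the noise covariance in these coordinates converges, uniformly for bounded $\theta$, to that of

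$$a\sim\mathcal{CN}(0,I),\qquad b=\Theta(\theta)^*a+g, \tag{19}$$

where $g\sim\mathcal{CN}(0,I_r)$ is independent of $a$. In the observation $y$, the vector $x$ is added to $b$. In particular, $C_{s,\theta}\in\mathcal Q$ for small $s$, and $\gamma(C_{s,\theta})\to r$.

We next show that one rule cannot serve two distant parameters. Give $x$ the prior $\mathcal{CN}(0,vI)$, and give $\theta$ and $\theta'$ equal probabilities. In the limit model, the Bayes MSE is

$$r\alpha+\alpha^2E\{\pi(1-\pi)\|\Theta(\theta-\theta')^*a\|^2\},\qquad\alpha=\frac v{v+1},$$

where $\pi$ is the posterior probability of $\theta$. As $v\to\infty$, $\pi\to1/2$ in probability. The Bayes MSE then tends to $r(1+\|\theta-\theta'\|^2/4)$, uniformly on bounded sets. For fixed $v$, it is jointly continuous in $(s,\theta,\theta')$, including at $s=0$.

Suppose that a rule satisfies the inequality in (3) for both covariances. After projection onto the ball of radius $U$, its Bayes MSE is at most

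$$\Lambda\max\{\gamma(C_{s,\theta}),\gamma(C_{s,\theta'})\}+4E\{\|x\|^2\mathbf 1_{\|x\|>U}\}.$$

Given $\eta>0$ and a bounded set of parameters, choose $v$ large, then $U$ large, and then $s$ small. The existence of such a rule then forces

$$\|\theta-\theta'\|^2\le4(\Lambda-1)+\eta. \tag{20}$$

Now let $\Lambda<\infty$ be attainable. Draw $\theta\sim\mathcal N(0,\tau^2I_q)$, generate $N$ training pairs $(a_i,b_i)$ from (19), and draw $\theta'$ independently from the posterior. The two parameters have the same joint law with the training data.

Take a bounded set of prior probability at least $1-\eta$. Decrease $s$ until, on this set, the exact and limiting training laws are within $\eta$ in total variation. With probability at least $0.8-4\eta$, both parameters lie in the set and the trained rule satisfies (3) for both. Applying (20) and letting $\eta\to0$ gives

$$\Pr\{\|\theta-\theta'\|^2\le4(\Lambda-1)\}\ge0.8\quad\text{for every }\tau. \tag{21}$$

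If $q=0$, this is the required bound $\Lambda\ge1$. Otherwise, given the training data, $\theta-\theta'$ is centered Gaussian with covariance $2(\tau^{-2}I+J)^{-1}$, where

$$u^TJu=2\sum_{i=1}^N\|\Theta(u)^*a_i\|^2.$$

The rank of $J$ is at most $2rN$. If $N<\rho$, this is less than $q$, so $\theta-\theta'$ has a component of variance $2\tau^2$. Letting $\tau\to\infty$ contradicts (21).

For general $N$, take $\tau=1$. Since $E\,\mathrm{Tr}\,J=2Nrq$, we have $\mathrm{Tr}(I+J)\le21Nrq$ with probability at least $0.9$. On that event, the conditional mean of $\|\theta-\theta'\|^2$ is at least

$$\frac{2q^2}{\mathrm{Tr}(I+J)}\ge\frac{4\rho}{21N}.$$

By the Paley–Zygmund inequality, the squared norm of a centered Gaussian vector exceeds one tenth of its mean with probability at least $0.27$. As $0.9\times0.27>0.2$, (21) implies $\Lambda-1\ge\rho/(210N)$. This completes the proof of Theorem 1. ∎

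## IV. EXAMPLES OF COVARIANCE STRUCTURES

We now evaluate the index for some common models. Section III-E shows that $q\le2r(n-r)$ at almost every boundary point, so $\rho\le n-1$ in all cases.

### A. Known Zero Pattern

Let $\mathcal L$ consist of the Hermitian matrices whose off-diagonal entries vanish outside the edges of a given graph. If the largest connected component has $b$ vertices, then

$$\rho=b-1.$$

Indeed, almost every boundary point is singular in only one component. It therefore suffices to treat a connected graph on $b$ vertices. Its Laplacian is a boundary point whose null space is spanned by the all-ones vector $\mathbf 1$. As $X$ ranges over the diagonal matrices, $X\mathbf 1$ ranges over all real vectors. Imaginary edge entries supply all imaginary vectors with zero sum. Hence $r=1$ and $q=2b-2$, and both values persist at nearby boundary points.

The complete graph gives $\rho=n-1$, consistent with [3]. The empty graph gives $\rho=0$. By congruence invariance, $K\ell^3$ training vectors therefore suffice whenever the diagonalizing matrix is known, as in [1], with no relation required between that matrix and $H$.

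A tridiagonal covariance has only $3n-2$ real parameters, yet it has the same index as an unrestricted covariance. The size of the largest component also determines when the likelihood is bounded in real covariance graph models [11]. Theorem 1(a) shows that this size limits all estimators.

### B. Stationary Noise

Let $\mathcal L$ be the Hermitian Toeplitz matrices, a space of dimension $2n-1$. By Carathéodory's theorem, a singular positive semidefinite member of rank $s$ is the covariance of $s$ uncorrelated sinusoids. It is described by $2s$ real parameters, so almost every boundary point has rank $n-1$.

The null vector at such a point defines a polynomial whose zeros correspond exactly to the $n-1$ frequencies. The face is therefore spanned by these $n-1$ sinusoids and has codimension $n$. Thus

$$\rho=(n-1)/2.$$

Without a bound on conditioning, relative accuracy requires a number of samples proportional to $n$. In contrast, a polylogarithmic number suffices for additive accuracy [8].

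## V. EXAMPLE

Consider $a$ sensors observed at $b$ time instants, so that $n=ab$. Suppose that one noise component is correlated across sensors and white in time, while another is correlated in time and white across sensors. The corresponding linear structure is

$$\mathcal L=\{A\otimes I_b+I_a\otimes B:A=A^*,\ B=B^*\},$$

which has dimension $a^2+b^2-1$.

For almost every pair $(A,B)$, the extreme eigenvalues are simple. A typical boundary point therefore has a single null direction $u\otimes v$. The images of this vector under $\mathcal L$ are exactly

$$c\,u\otimes v+u'\otimes v+u\otimes v',\qquad c\in\mathbb R,\quad u'\perp u,\quad v'\perp v.$$

Hence $q=2(a-1)+2(b-1)$ and $\rho=a+b-2$.

Take $a=b$. Dividing the number of parameters by the length of a training vector suggests that a constant number of vectors should be enough. Ignoring the structure requires about $2n$. Theorem 1 shows that the worst-case requirement is of order $\sqrt n$, up to logarithmic factors.

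Theorem 2 explains when the smaller count applies. The space $\mathcal L$ is invariant under conjugation by Kronecker products of unitary matrices. At $C=I$, the matrix $\sum_jV_j^2$ is therefore a multiple of the identity, and taking traces gives $d(I)=(2a^2-1)/a^2<2$. Without knowing the condition number $\kappa$, the estimator of Section II attains $\Lambda\le2$ with high probability from

$$K\min\{\sqrt n,\ \kappa^2\}\log^3(2n)$$

training vectors.

## APPENDIX

We prove Theorem 2(b) by Assouad's method [19].

Whiten by $C$, and write $d=d(C)$. Choose a unit vector $u$ with $\sum_j\|V_ju\|^2=d$. By a singular value decomposition, the basis can be chosen so that the vectors $V_ju$ are orthogonal in the real inner product. Let

$$X_s=\eta\sum_js_jV_j,\qquad\eta=\frac1{100\sqrt N},$$

where the $s_j$ are independent uniform signs. Since $N\ge d\ell$, F2 gives $\|X_s\|\le1/4$ with probability at least $0.99$. Generate the training data with covariance $I+X_s$ when this matrix is positive definite, and arbitrarily otherwise.

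If $\|X_s\|\le1/4$, changing one sign changes the covariance by less than $3\eta$ in Frobenius norm after whitening by $I+X_s$. The two training laws then have Kullback–Leibler divergence at most $9N\eta^2$. By Pinsker's inequality, their total variation distance is less than $0.03$. Any guess of a given sign is consequently wrong with probability at least $0.45$.

Given an estimator $\hat C$, guess $s_j$ by the sign of $\mathrm{Re}\{(V_ju)^*(\hat C-I)u\}$. Weight the $j$th sign by $\|V_ju\|^2/d$. The weighted fraction of wrong guesses has mean at least $0.45$, so it exceeds $1/4$ with probability greater than $0.26$. On that event, orthogonality gives

$$\|(\hat C-I-X_s)u\|^2\ge\eta^2d/4.$$

On the other hand, with probability at least $0.89$, both $\|X_s\|\le1/4$ and (6) hold. In that case $\|\hat C-I-X_s\|\le5\epsilon/4$. The two events intersect, and therefore $\epsilon^2\ge4\eta^2d/25$. ∎
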